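\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{palatino,amsmath,amssymb,amsthm,bm}
\usepackage[a4paper, total={6in, 9.5in}]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\bm{M}}
\newcommand{\HH}{\bm{H}}
\newcommand{\X}{\bm{X}}
\newcommand{\Sm}{\bm{S}}
\newcommand{\one}{\bm{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Ch}{Ch}
\DeclareMathOperator{\dv}{div}
\newcommand{\step}[2]{\medskip\noindent\textbf{Step #1: #2.}}

\title{Monotone and complete identification of NMF from the affine hull of the data forces maximum-volume basis vectors}
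\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For highly mixed data, nonnegative matrix factorization (NMF) is identified by choosing basis vectors that are far apart. Volume is one of several measures of separation in use, and we give conditions under which it is the only possible one. Consider noiseless data of rank $K\ge2$ whose coefficients sum to one. Take any condition on the basis matrix that determines the basis from the affine hull of the data, remains true when a feature is added, and can be met for a dense set of affine hulls. We prove that every basis matrix satisfying such a condition has globally maximum volume. Conversely, being the unique maximum-volume basis of the affine hull is such a condition. No objective function, scattering condition, invariance or continuity is assumed. For conditions on the coefficient matrix, the analogous requirements together with stability force minimum volume. Both results follow from a geometric theorem on the consistent choice of an inscribed or circumscribed simplex.
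\end{abstract}

\section{Introduction}

Nonnegative matrix factorization (NMF) represents $J$ samples, each measured on $I$ features, as mixtures of $K$ basis vectors. We study the noiseless model
\begin{equation}\label{nmf}
\X=\M\HH,\qquad \M\in\R_+^{I\times K},\quad \HH\in\R_+^{K\times J},\quad \HH^T\one=\one,
\end{equation}
where the \emph{basis matrix} $\M$ and the \emph{coefficient matrix} $\HH$ have rank $K\ge2$. We write $\conv(\bm A)$ and $\aff(\bm A)$ for the convex and affine hulls of the columns of a matrix $\bm A$.

Model \eqref{nmf} usually has many solutions. Call an invertible $\Sm\in\R^{K\times K}$ with $\one^T\Sm=\one^T$ a \emph{transformation matrix}. The solutions are the pairs $(\M\Sm,\Sm^{-1}\HH)$ in which both factors are nonnegative, and some rule must choose among them. Minimum-volume-constrained NMF (MVC-NMF) minimizes $\det(\M^T\M)$ \cite{craig}. It recovers the true factors when $\HH$ satisfies the sufficiently scattered condition (SSC) of \cite{huang}; see \cite{fu,lin}. This requires zeros in $\HH$, which highly mixed data do not have.

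For highly mixed data one pushes the basis vectors apart instead. Chi-squared distances are maximized in \cite{ark}, Manhattan distances in \cite{zhang}, and squared Euclidean distances in \cite{qidist}. Qi, Chen and van der Heijden \cite{qi,qiema} maximize $\det(\M^T\M)$. They show that this maximum-volume-constrained NMF (MAV-NMF) recovers $\M$, whatever $\HH$ is, when $\M^T$ satisfies the SSC.

These identifiability theorems fix a criterion and ask when it succeeds. So do the recent results in \cite{barbarino,dorrell,vuthanh}. They leave open which other ways of identifying the model exist. A different assumption on $\M$, perhaps not connected with any objective function, might serve highly mixed data equally well and lead to other basis vectors.

In this paper we show that three requirements exclude this. First, the assumption should determine $\M$ from $\aff(\X)$, which is the part of the data that does not depend on the mixing. Second, it should remain true when another feature is measured. Third, it should be possible to satisfy it for a dense set of affine hulls. We prove that every assumption with these properties implies that $\M$ has maximum volume. The corresponding assumptions on $\HH$ imply minimum volume, provided that the identification is stable. Assumptions that involve both factors are not covered.

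The closest precedents that we know are in choice theory. The second requirement plays the role of independence of irrelevant alternatives in Nash's characterization of the product criterion for bargaining \cite{nash}. It yields a form of the weak axiom of revealed preference. In general that axiom does not imply that choices optimize anything \cite{gale}, so the main task is to construct an objective. We do this by passing from pairwise monotonicity to a potential, an idea from mechanism design \cite{saks,archer}.

Section~\ref{S:main} states the requirements and the theorems. Section~\ref{S:other} draws consequences for other criteria, and Section~\ref{S:end} concludes. The proofs are in the supplementary sections.

\section{Uniqueness theorems for the volume criteria}\label{S:main}

Fix $K\ge2$ and put $d=K-1$. Let $\mathbb E=\{\bm y\in\R^K\mid\one^T\bm y=1\}$ and $\Delta=\conv(\bm e_1,\dots,\bm e_K)$. We identify $\mathbb E$ with $\R^d$, so that the transformation matrices are its affine bijections. A convex body is a compact convex set with nonempty interior. Simplices are $d$-dimensional, and sets converge in the Hausdorff distance. For a basis matrix $\M$, let
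\[
P(\M)=\{\bm y\in\mathbb E\mid \M\bm y\ge0\}\supseteq\Delta .
\]
This is the nonnegative part of $\aff(\X)=\aff(\M)$ in the coordinates given by $\M$.

We represent a condition on the basis matrix by the class $\cC$ of matrices that satisfy it. The number of rows is not fixed.

\begin{definition}\label{D:basis}
A class $\cC$ of basis matrices is
\begin{enumerate}
\item \emph{identifying} if $\M\in\cC$ and $\M\Sm\in\cC$, with $\Sm$ a transformation matrix, imply that $\Sm$ is a permutation matrix;
\item \emph{monotone} if inserting a nonnegative row anywhere in a member gives a member;
\item \emph{complete} if every convex body in $\R^d$ is a limit of images, under affine bijections, of sets $P(\M)$ with $\M\in\cC$.
\end{enumerate}
\end{definition}

The first property says that an affine hull has at most one basis in $\cC$, up to order. It makes no use of $\HH\ge0$, and is therefore stronger than uniqueness among nonnegative factorizations of a given $\X$. It is what the proof in \cite{qi} establishes under the SSC. Separability \cite{donoho} and the SSC of $\M^T$ both define identifying and monotone classes.

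The third property says that the condition selects a solution without restricting the shape of the hull. Supplementary~B shows that it follows from
\begin{equation}\label{dense}
\begin{gathered}
\text{for each $I\ge K$ and a dense set of column-stochastic $\X\in\R_+^{I\times K}$,}\\
\text{there is $\M\in\cC$ with $\aff(\M)=\aff(\X)$.}
\end{gathered}
\end{equation}

Let $\cC_{\max}$ be the class of basis matrices $\M$ such that $|\det\Sm|<1$ for every transformation matrix $\Sm$ with $\M\Sm\ge0$ that is not a permutation matrix.

\begin{theorem}\label{T:max}
(a) Let $\cC$ be an identifying, monotone and complete class of basis matrices, and let $\M\in\cC$. Then
\[
\det(\tilde\M^T\tilde\M)\le\det(\M^T\M)
\]
for every basis matrix $\tilde\M$ with $\aff(\tilde\M)=\aff(\M)$. In particular, for every coefficient matrix $\HH$, the pair $(\M,\HH)$ is a global solution of MAV-NMF for $\X=\M\HH$.

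(b) The class $\cC_{\max}$ is identifying, monotone and complete. It satisfies \eqref{dense} for almost every $\X$.
\end{theorem}

Thus $\cC_{\max}$ is the largest such class, apart from the breaking of ties between bases of equal volume. The class $\cC$ need not be defined by a formula, or even be measurable.

There is a parallel result for the other factor.

\begin{definition}
A class $\cC$ of coefficient matrices is \emph{identifying} if $\HH,\Sm^{-1}\HH\in\cC$ implies that the transformation matrix $\Sm$ is a permutation matrix. It is \emph{monotone} if inserting a point of $\Delta$ as a new column of a member gives a member. It is \emph{complete} if the affine images of the sets $\conv(\HH)$, $\HH\in\cC$, are dense among convex bodies.

A member $\HH$ is \emph{stable} if, for all $\HH_n\in\cC$ and transformation matrices $\Sm_n$,
\[
\conv(\Sm_n\HH_n)\to\conv(\HH)\quad\Longrightarrow\quad\conv(\Sm_n)\to\Delta .
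\]
\end{definition}

Stability says that a small change in the convex hull of the data causes a small change in the identified basis.

\begin{theorem}\label{T:min}
(a) Let $\cC$ be an identifying, monotone and complete class of coefficient matrices, and let $\HH\in\cC$ be stable. Then $\Delta$ is a smallest simplex containing $\conv(\HH)$. In particular, for every basis matrix $\M$, the pair $(\M,\HH)$ is a global solution of MVC-NMF for $\X=\M\HH$.

(b) The class of $\HH$ for which $\Delta$ is the unique smallest such simplex is identifying, monotone and complete, and all its members are stable.
\end{theorem}

Both theorems come from one geometric statement, which has an inner and an outer case. Say that a simplex $T$ \emph{fits} a set $P$ if $T\subseteq P$ in the inner case, and if $T\supseteq P$ in the outer case. A fitting simplex is \emph{optimal} if its volume is largest in the inner case, and smallest in the outer case.

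\begin{theorem}\label{T:geo}
Let $\cR$ be a set of pairs $(P,T)$, where $P\subseteq\R^d$ is closed and convex with nonempty interior and $T$ is a simplex that fits $P$. Assume:
\begin{itemize}
\item[(R1)] if $(P,T)\in\cR$, then $(gP,gT)\in\cR$ for every affine bijection $g$;
\item[(R2)] if $(P,T),(Q,U)\in\cR$, $U$ fits $P$ and $T$ fits $Q$, then $T=U$;
\item[(R3)] every convex body is a limit of sets $P$ that occur in $\cR$.
\end{itemize}
Then for every convex body $C$ there are a simplex $U$ optimal for $C$ and pairs $(P_n,U)\in\cR$ with $P_n\to C$. In the inner case, moreover, $T$ is optimal for $P$ for every $(P,T)\in\cR$.
\end{theorem}

The proof, in Supplementary~A, first shows that a chosen simplex is a critical point of volume. This is far from enough, since a body has many critical simplices and the choice may jump between distant ones. We show that (R2) determines the direction of the surfaces across which it jumps. The first variations of the logarithmic volumes of the chosen simplices then join into the differential of a single function of the body. That function increases with the body and stays constant when the body is deformed to its chosen simplex. These two facts give global optimality.

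\section{Consequences for other criteria}\label{S:other}

A \emph{selection rule} takes a $d$-dimensional affine subspace $L\subseteq\R^I$ and either gives no answer or returns, up to column order, a basis matrix $\M$ with $\aff(\M)=L$. It \emph{recovers} $\M$ if it returns $\M$ on $\aff(\M)$.

Every method whose basis spans $\aff(\X)$, and whose answer is unchanged by further mixing that preserves the rank, is a selection rule. Indeed, two data sets with the same affine hull are both mixtures of their union. Optimizing any penalty over the nonnegative bases of $L$ also gives a selection rule, with no answer when there is no unique optimum.

\begin{corollary}\label{C:rule}
Suppose that, for each $I\ge K$, a selection rule gives an answer on $\aff(\X)$ for a dense set of column-stochastic $\X\in\R_+^{I\times K}$. If it ever returns a basis that does not have maximum volume, then it recovers some matrix $\M$ but fails to recover a matrix obtained from $\M$ by inserting one nonnegative row.
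\end{corollary}

As an example, maximize the sum of squared Euclidean distances between the basis vectors, and take
\[
\M=\begin{pmatrix}0&2&0\\0&0&2\\3&1&0\\3&0&1\end{pmatrix}.
\]
The vertices of $P(\M)$ are $\bm e_1,\bm e_2,\bm e_3$ and $\bm w=(-1,3,3)^T/5$. The criterion is convex, so it suffices to compare triples of vertices. It equals $44$ at $(\bm e_1,\bm e_2,\bm e_3)$ and is at most $41.76$ at any other triple, so $\M$ is recovered. Now record the third feature twice. The true basis scores $58$, while $(\bm e_1,\bm e_3,\bm w)$ scores $58.96$. The two triangles overlap, so both give valid factorizations of suitably mixed data. Since $\|\bm w\|_2<1$, the SSC holds and MAV-NMF succeeds both times.

Volume depends on the scaling of the basis vectors. The next result, which does not need completeness, shows that such dependence is unavoidable beyond separability.

\begin{corollary}\label{C:sep}
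If an identifying and monotone class of basis matrices is closed under positive scaling of the columns, then every member is separable, that is, its rows generate the cone $\R^K_+$.
\end{corollary}

\section{Conclusion}\label{S:end}

In the noiseless model with coefficients summing to one, a monotone and complete condition that identifies the basis from the affine hull of the data must select maximum-volume basis vectors. A monotone, complete and stable identifying condition on the coefficient matrix must select minimum-volume basis vectors. A one-sided condition that selects anything else has to give up one of these properties. We have not classified conditions on both factors, or conditions on $\M$ that rely on $\HH\ge0$ to exclude competing bases.

\section*{Supplementary A: Proof of Theorem~\ref{T:geo}}

Put $s=1$ in the inner case and $s=-1$ in the outer case. A simplex fits \emph{strictly} if the smaller of the two sets lies in the interior of the larger.

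A convex body $B$ is \emph{smooth} if its support function $h_B(u)=\max_{x\in B}u\cdot x$ is $C^\infty$ for $u\ne0$, with positive definite Hessian on $u^\perp$. Then $B$ is strictly convex, each boundary point has one outer normal direction, and $\nabla h_B(u)$ is the point with normal $u$. We use the following standard facts.
\begin{itemize}
\item Smooth bodies are dense among convex bodies, and the polar of a smooth body about an interior point is smooth. If $h$ is a support function and $\rho$ is a smooth radial probability density supported in a small annulus about $0$, then $\int h(u+|u|z)\rho(z)\,dz$ is a support function that is $C^\infty$ for $u\neq0$ \cite[Sections 2.5 and 3.4]{schneider}.
\item A semialgebraic set is a finite union of $C^1$ manifolds and has the same dimension as its closure. Its dimension is at most the dimension of a projection plus the largest dimension of a fibre. If a semialgebraic set of dimension at most $N$ is projected to $\R^N$, then over the complement of a semialgebraic set of dimension less than $N$ it is locally a finite union of graphs of $C^1$ maps \cite[Chapters 2 and 9]{bcr}.
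\item Let $Y\subset\R^N$ be compact, and let $\theta$ be a continuous, nowhere zero one-form on $Y$ with $\theta_q(q'-q)=o(|q'-q|)$ uniformly for $q,q'\in Y$. Then $Y$ lies locally in a $C^1$ hypersurface. This is Whitney's extension theorem \cite{whitney} for the function $0$ with differential $\theta$.
\end{itemize}

\step{1}{First consequences of (R2)}
Let $(P,T)\in\cR$, where $T$ has vertices $t_k$ and barycentric coordinates $\varphi_k$. Let $\sigma,g$ be affine bijections with $\sigma T=T$. Applying (R2) to $(P,T)$ and $(g\sigma P,gT)$ gives
\begin{equation}\label{inv}
gT\text{ fits }P\ \text{ and }\ g^{-1}T\text{ fits }\sigma P\quad\Longrightarrow\quad gT=T .
\end{equation}
In the inner case, suppose $w\in P$ has $\varphi_k(w)=-1$. Then $g(x)=x+\varphi_k(x)(w-t_k)$ is an involution and $T\ne gT\subseteq P$, contrary to \eqref{inv}. By convexity,
\begin{equation}\label{bound}
\varphi_k>-1\text{ on }P\quad(k=1,\dots,K).
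\end{equation}
Hence $P$ is bounded and $\vol P\le(K+1)^d\vol T$. This does not use (R3).

If $d=1$ and an endpoint of $T$ is not an endpoint of $P$, a dilation about the other endpoint with ratio close to $1$ contradicts \eqref{inv}. So $T=P$ in both cases, and the theorem follows. From now on $d\ge2$.

\step{2}{Chosen simplices are critical}
For smooth $B$, let $\Ch(B)$ be the set of simplices $T$ for which there are $(P_n,T)\in\cR$ with $P_n\to B$. By (R1), it suffices to have $(P_n,T_n)\in\cR$ with $P_n\to B$ and $T_n\to T$.

Let $V$ be a simplex with vertices $v_k$, and let $a_k$ be the gradients of its barycentric coordinates. Call $V$ \emph{critical} for $B$ if $V\subseteq B$ and these coordinates are at most $1$ on $B$. Equivalently,
\begin{equation}\label{crit}
\nabla h_B(a_k)=v_k\quad(k=1,\dots,K).
\end{equation}
The \emph{contact simplex} $V$ of $T$ is $T$ itself in the inner case, and the simplex of facet centroids of $T$ in the outer case. In the outer case $V$ has coordinates $1-d\varphi_k$, so the $a_k$ are outer facet normals of $T$, and \eqref{crit} is the known necessary condition for minimum volume \cite{klee}. In both cases $V$ determines $T$, and $T$ fits $B$ if $V$ is critical. We claim the following for smooth bodies.
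\begin{itemize}
\item[(C1)] $\Ch(B)\ne\emptyset$, $\Ch(gB)=g\Ch(B)$, and the contact simplex of each $T\in\Ch(B)$ is critical for $B$.
\item[(C2)] If $B_n\to B$ and $T_n\in\Ch(B_n)$, a subsequence of $T_n$ converges to a member of $\Ch(B)$.
\item[(C3)] There are no $T\in\Ch(B)$ and $U\in\Ch(B')$ such that $U$ fits $B$ strictly and $T$ fits $B'$ strictly.
\end{itemize}
Take any $(P_n,T_n)\in\cR$ with $P_n\to B$. We show that a subsequence of $T_n$ converges to a simplex whose contact simplex is critical.

\emph{Inner case.} By Step 1, a subsequence converges to a simplex $T\in\Ch(B)$. Let $\sigma$ be an affine symmetry of $T$ that fixes $t_1$. Suppose there is $z\ne0$ with
\[
t_1+\varepsilon z\in\operatorname{int}B,\qquad t_1-\varepsilon z\in\operatorname{int}\sigma B
\]
for all small $\varepsilon>0$. The map $g(x)=x+\varepsilon\varphi_1(x)z$ fixes $t_2,\dots,t_K$, and $g^{-1}t_1=t_1-\varepsilon z/(1+\varepsilon\nabla\varphi_1\cdot z)$. For fixed small $\varepsilon$ and $(P,T)\in\cR$ with $P$ close to $B$, this contradicts \eqref{inv}.

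So no such $z$ exists. It follows that $t_1\in\partial B$ and that $B$ and $\sigma B$ have the same supporting half-space there. This half-space has the form $\sum_{k\ge2}c_k\varphi_k\ge0$ with $c_k\ge0$. Its invariance under all $\sigma$ makes the $c_k$ equal, so it is $\varphi_1\le1$. The other vertices are treated in the same way.

\emph{Outer case.} Let $(P,T)\in\cR$ and $G=P\cap\{\varphi_1=0\}$. We claim that $G\cap\sigma G\ne\emptyset$ for each symmetry $\sigma$ of $T$ fixing $t_1$. Otherwise some nonzero $\psi=\sum_{k\ge2}z_k\varphi_k$ is positive on $G$ and negative on $\sigma G$. Define $g$ by $\varphi_k\circ g=e^{\varepsilon z_k}\varphi_k$ for $k\ge2$. Then
\[
\varphi_1\circ g^{\mp1}=\varphi_1\pm\varepsilon\psi+O(\varepsilon^2).
\]
By compactness, $P\subseteq gT$ and $\sigma P\subseteq g^{-1}T$ for small $\varepsilon>0$. This contradicts \eqref{inv}.

Apply the claim to each facet of $T_n$. The diameters of the sets $G$ tend to $0$, because $B$ is strictly convex. The barycentric coordinates of $T_n$ are uniformly Lipschitz, because they lie in $[0,1]$ on a fixed ball. So all points of $G$ have the same coordinates up to $o(1)$, and by the claim these tend to the coordinates of the facet centroid. Thus $P_n$ contains a simplex of volume $(d^{-d}+o(1))\vol T_n$. The $T_n$ therefore have bounded volume, and they contain a fixed ball, so they are bounded. A subsequence converges to a simplex $T\supseteq B$ whose facet centroids lie in $B$, as required.

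Now (R1) and (R3) give (C1), and a diagonal argument gives (C2). In the situation of (C3), applying (R2) to approximating pairs gives $T=U$. Then $T$ fits $B$ strictly, contrary to (C1).

\step{3}{Singular pairs occur in codimension two}
For a simplex $V$, a positively homogeneous function $\delta$ of degree one, and an affine vector field $\xi$ on $\R^d$, put
\[
\omega_V(\delta)=\sum_k\delta(a_k),\qquad \ell^V_k(\xi)=a_k\cdot\xi(v_k).
\]
The $\ell_k^V$ are linearly independent, since the $\xi(v_k)$ are arbitrary. The linear part of $\xi$ is $\sum_k\xi(v_k)a_k^T$, so
\begin{equation}\label{trace}
\sum_k\ell_k^V(\xi)=\dv\xi .
\end{equation}
Call a pair of distinct simplices $V,W$ \emph{singular} if they share a vertex, or if there is a relation $\sum\alpha_k\ell_k^V=\sum\beta_k\ell_k^W$ that is not a multiple of the one given by \eqref{trace}.

Fix $V$. We first show that the $W$ admitting such a relation form a set of dimension at most $Kd-2$. Use the barycentric coordinates of $V$, and let the columns of $\Sm$ be the vertices of $W$. Affine vector fields are the matrices $\bm A$ with $\one^T\bm A=0$, and $\ell^V_k=A_{kk}$, $\ell^W_k=(\Sm^{-1}\bm A\Sm)_{kk}$. The relation says that $\diag(\alpha)-\Sm\diag(\beta)\Sm^{-1}=x\one^T$ for some $x\in\R^K$, that is,
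\begin{equation}\label{cauchy}
(\alpha_i-\beta_k)S_{ik}=x_i\quad\text{for all }i,k.
\end{equation}
By independence and \eqref{trace}, neither $\alpha$ nor $\beta$ is constant.

Suppose the $\beta_k$ are distinct. Normalize $\min\alpha_i=0$ and $\max\alpha_i=1$. The columns of $\Sm$ are the eigenvectors of $\diag(\alpha)-x\one^T$ with sum one, so $(\alpha,x)$ determines them up to order. The dimension is at most $2K-2\le Kd-2$.

Suppose instead that $\beta_k=\beta_l=b$ with $k\ne l$. By \eqref{cauchy}, $S_{ik}=S_{il}$ whenever $\alpha_i\ne b$, and at least one such $i$ exists. If there is only one, take $i'\ne i$ and $m$ with $\beta_m\ne b$. Then $x_{i'}=0$ and $S_{i'm}=0$. In either case two different rows of $\Sm$ each satisfy a linear equation from a finite list. As $K\ge3$, any two rows of $\Sm$ are free parameters. The dimension is again at most $Kd-2$.

Now let $D\ge4K$. Let $\cV_D$ be the space of polynomials of degree at most $D$ restricted to the unit sphere and extended homogeneously with degree one, and let $N=\dim\cV_D$. The support functions of smooth bodies in $\cV_D$ form an open convex semialgebraic set $\cH_D$. We identify its elements with their bodies. By Hermite interpolation, $\nabla h$ can be prescribed freely at any $2K$ distinct directions for $h\in\cV_D$. So \eqref{crit} defines an affine subspace $\cV_D(V)$ of dimension $N-Kd$.

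Let $Z(V)$ be the set of $h\in\cH_D\cap\cV_D(V)$ having a critical simplex $W$ such that $(V,W)$ is singular. Let $Z$ be the closure of $\bigcup_VZ(V)$. We claim that
\begin{equation}\label{codim}
\dim Z(V)\le N-Kd-2,\qquad\text{and hence}\qquad\dim Z\le N-2 .
\end{equation}
Suppose $V$ and $W$ are both critical and share exactly $j<K$ vertices. They have the same normal direction at a shared vertex, and all other normal directions are distinct. For given $W$, the possible $h$ thus have dimension at most $N-(2K-j)d$. It suffices to show that the possible $W$ have dimension at most $(K-j)d-2$. For $j=0$ this was just done.

For $j\ge1$, the facets of $V$ and $W$ opposite a shared vertex are parallel. If $j\ge2$, they contain another shared vertex and so span the same hyperplane. Each remaining vertex of $W$ then lies in $j$ facet hyperplanes of $V$. The dimension is at most $(K-j)(d-j)\le(K-j)d-2$. If $j=1$, the other $d$ vertices lie in a common hyperplane of given direction. The dimension is at most $d(d-1)+1$, which is at most $d^2-2$ for $d\ge3$.

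The remaining case $j=1$, $d=2$ cannot occur. Take $V=\conv(0,e_1,e_2)$ and $W=\conv(0,p,q)$, where $p_1+p_2=q_1+q_2=c>0$ and $p_1>q_1$. Exchanging the roles of $V$ and $W$ if needed, assume $c\ge1$. If $c=1$, then $p,q$ are the endpoints of the chord $[e_1,e_2]$ and $W=V$. If $c>1$, all coordinates of $p,q$ lie in $(0,1]$, because $V$ is critical. Then the barycentric coordinate of $e_1$ at the vertex $p$ of $W$ is $q_2/(p_1q_2-p_2q_1)>1$, and $W$ is not critical. This proves \eqref{codim}.

\step{4}{A monotonicity inequality}
For $h\in\cH_D$, let $\Omega(h)$ be the set of functionals $\omega_V$ on $\cV_D$, where $V$ runs over the contact simplices of the members of $\Ch(h)$. By (C1) and (C2), $\Omega$ has nonempty values, is locally bounded, and has closed graph. We claim that, for $h\in\cH_D\setminus Z$,
\begin{equation}\label{submono}
\liminf_{\substack{q,q'\to h,\ q\ne q'\\ \omega\in\Omega(q),\ \omega'\in\Omega(q')}}\frac{s\,(\omega'-\omega)(q'-q)}{\|q'-q\|}\ge0 .
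\end{equation}
Such inequalities are called submonotonicity in \cite{spingarn}.

Suppose \eqref{submono} fails. After passing to subsequences we have bodies $B_n,B_n'$ with support functions $q_n\to h$ and $q_n'=q_n+r_n\delta_n$, where $r_n\downarrow0$ and $\delta_n\to\delta$. We also have convergent sequences $T_n\in\Ch(B_n)$ and $U_n\in\Ch(B'_n)$, whose limiting contact simplices $V,W$ satisfy
\[
s\,(\omega_V(\delta)-\omega_W(\delta))=2K\eta>0 .
\]
So $V\ne W$, and the pair is not singular because $h\notin Z$. Write $a_k'$ for the gradients belonging to $W$. There is an affine vector field $\xi$ with
\[
\ell_k^V(\xi)=\delta(a_k)-s\eta,\qquad \ell_k^W(\xi)=\delta(a_k')+s\eta\qquad(k=1,\dots,K),
\]
since these values satisfy the only relation among the $2K$ functionals.

Put $g_n=\mathrm{id}+r_n\xi$. Uniformly on the unit sphere,
\[
\frac{s\,(q_n'(u)-h_{g_nB_n}(u))}{r_n}\longrightarrow s\,\big(\delta(u)-u\cdot\xi(\nabla h(u))\big).
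\]
The limit equals $\eta$ at each $a_k$ and $-\eta$ at each $a'_k$. Hence, for large $n$, the function $s(q_n'-h_{g_nB_n})$ is positive on fixed neighbourhoods of the directions $a_k$ and negative on fixed neighbourhoods of the directions $a_k'$.

It follows that $g_nT_n$ fits $B_n'$ strictly for large $n$. In the outer case this holds because its facet normals tend to the directions $a_k$. In the inner case, let $x_n\to v_k$ be a vertex of $g_nT_n$. For unit $u$ near the direction $a_k$ we have $u\cdot x_n\le h_{g_nB_n}(u)<q_n'(u)$. For the other $u$, the difference $h(u)-u\cdot v_k$ is bounded below by a positive constant. So $x_n\in\operatorname{int}B_n'$.

In the same way $U_n$ fits $g_nB_n$ strictly. Since $g_nT_n\in\Ch(g_nB_n)$, this contradicts (C3).

\step{5}{Construction of a potential}
A \emph{potential} on an open subset of $\cH_D$ is a locally Lipschitz function $F$ with $dF(h)\in\Omega(h)$ almost everywhere. Mollifying $F$, and using that $\Omega$ is locally bounded with closed graph, gives for every $C^1$ curve $\gamma$ in that subset
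\begin{equation}\label{mvt}
\int_0^1\min_{\omega\in\Omega(\gamma(t))}\omega(\dot\gamma(t))\,dt\le F(\gamma(1))-F(\gamma(0))\le\int_0^1\max_{\omega\in\Omega(\gamma(t))}\omega(\dot\gamma(t))\,dt .
\end{equation}
We show that there is a potential $F_D$ on all of $\cH_D$.

\emph{(i) Local branches.} The pairs $(h,V)$ with $V$ critical for $h$ form a semialgebraic set of dimension at most $N$. So there is a closed semialgebraic set $Z_1\supseteq Z$ of dimension less than $N$, outside which the critical simplices are locally given by finitely many pairwise distinct $C^1$ branches $V_i(h)$.

Differentiate $h(a_k)=a_k\cdot v_k$ along a branch in a direction $\delta$. By \eqref{crit} we get $\delta(a_k)=a_k\cdot\dot v_k$. Together with \eqref{trace}, this says that $\omega_{V_i}$ is the differential of $\log\vol V_i$. By interpolation, $\omega_{V_i}\ne\omega_{V_j}$ for $i\ne j$.

Let $Y_{ij}$ be the relatively closed set of $h$ at which both $\omega_{V_i}$ and $\omega_{V_j}$ lie in $\Omega(h)$. Apply \eqref{submono} with $i$ at $q$ and $j$ at $q'$, and then the other way round. This gives
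\[
(\omega_{V_i(q)}-\omega_{V_j(q)})(q'-q)=o(\|q'-q\|)
\]
locally uniformly on $Y_{ij}$. By Whitney's theorem, $Y_{ij}$ lies locally in a $C^1$ hypersurface. Outside $Z_1$ and the $Y_{ij}$, the chosen branch is unique and, by (C2), locally constant. Thus $\Omega(h)=\{\omega(h)\}$ on an open set of full measure, on which the one-form $\omega$ is locally exact. We show that $d\omega=0$ on all of $\cH_D$ in the sense of distributions.

\emph{(ii) Crossing a hypersurface.} Let $O\subseteq\cH_D\setminus Z$ be open. Let $Y\subset O$ be relatively closed and locally contained in a $C^1$ hypersurface $\Sigma$. We claim that if $d\omega=0$ on $O\setminus Y$, then $d\omega=0$ on $O$.

Near a point of $Y$, write $\Sigma$ as a graph. On its two sides there are Lipschitz potentials $F^+$ and $F^-$, which extend continuously to $\Sigma$. Let $\gamma$ be a $C^1$ curve in $\Sigma$, and take $t$ at which both $F^\pm\circ\gamma$ are differentiable, with derivatives $b^\pm$. Put $p=\gamma(t)$ and $e=\dot\gamma(t)+\eta\nu$, where $\eta>0$ and $\nu$ is the unit normal towards the $+$ side. For small $r>0$, the point $p+re$ is on the $+$ side and $p-re$ is on the $-$ side. By \eqref{mvt} and \eqref{submono},
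\[
s\,\big[(F^+(p+re)-F^+(p))-(F^-(p)-F^-(p-re))\big]\ge-o(r).
\]
By the Lipschitz property, the bracket equals $r(b^+-b^-)+O(\eta r)+o(r)$. Letting $r\to0$ and then $\eta\to0$ gives $s(b^+-b^-)\ge0$. Reversing the curve gives the opposite inequality.

So $b^+=b^-$ for almost all $t$, and $F^+-F^-$ is locally constant on $\Sigma$. After adding a constant, the two potentials join into one Lipschitz potential. This proves the claim.

\emph{(iii) Removing the exceptional sets.} Applying (ii) to the sets $Y_{ij}$ one at a time gives $d\omega=0$ outside $Z_1$. There is a closed semialgebraic set $Z_2\supseteq Z$ of dimension at most $N-2$, outside which $Z_1$ is a $C^1$ hypersurface. By (ii), $d\omega=0$ outside $Z_2$.

The $\varepsilon$-neighbourhood of a bounded part of $Z_2$ has volume $O(\varepsilon^2)$. We can therefore cut off a test form near $Z_2$ by a function whose gradient has integral $O(\varepsilon)$. As $\omega$ is locally bounded, $d\omega=0$ on $\cH_D$. Since $\cH_D$ is convex, the Poincar\'e lemma gives $F_D$.

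Each $\omega_V$ is a positive functional. So \eqref{mvt}, applied to a segment, shows that
\begin{equation}\label{incr}
h\le h'\quad\Longrightarrow\quad F_D(h)\le F_D(h').
\end{equation}

\step{6}{Deforming a body to its chosen simplex}
Let $B$ have support function $h\in\bigcup_D\cH_D$, and let $T\in\Ch(B)$ have contact simplex $V$. We claim that there are bodies $B_1$ arbitrarily close to $T$, with support functions $h_1\in\bigcup_D\cH_D$, such that
\begin{equation}\label{const}
F_D(h_1)=F_D(h)\quad\text{for all large }D.
\end{equation}
We first construct a smooth body close to $T$ whose support function $h_*$ has the following property on the unit sphere:
\begin{equation}\label{touch}
\begin{gathered}
s(h-h_*)\text{ is positive except at the directions }a_k,\\
\text{where it vanishes and has positive definite Hessian.}
\end{gathered}
\end{equation}

In the inner case, $a_k$ is interior to the normal cone of $T$ at $v_k$, so $h_T(u)=u\cdot v_k$ near $a_k$. Since $B$ is smooth, $h_T$ satisfies \eqref{touch}. Let $\tilde h$ be the regularization of $h_T$ recalled at the start of this section. If the support of $\rho$ is small, $\tilde h$ is uniformly close to $h_T$ and equals it on fixed neighbourhoods of the directions $a_k$. Take $h_*=(1-\varepsilon)\tilde h+\varepsilon h$ with $\varepsilon>0$ small.

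In the outer case, place the origin inside $B$ and take polars. The vertices of $T^\circ$ lie on $\partial B^\circ$, in the directions $a_k$. The outer normal of $B^\circ$ at the $k$th vertex is $v_k$. It is interior to the normal cone of $T^\circ$ there, because $v_k$ is in the relative interior of a facet of $T$. The construction just given yields a smooth body $C\subseteq B^\circ$ close to $T^\circ$. It touches $\partial B^\circ$ exactly at these vertices, with strictly larger second fundamental form. Let $h_*$ be the gauge function of $C$, which is the support function of $C^\circ$. As $h$ is the gauge function of $B^\circ$, \eqref{touch} holds.

Property \eqref{touch} implies that $h_*$ satisfies \eqref{crit}, and it is $C^2$-open among functions satisfying \eqref{crit}. Approximate $h_*$ in $C^2$ by a polynomial, and correct the gradients at the $a_k$ by interpolation. For some $D_1$ with $h\in\cH_{D_1}$, this gives a nonempty open subset of $\cV_{D_1}(V)$ consisting of smooth bodies that are close to $T$ and satisfy \eqref{touch}. By \eqref{codim}, $Z(V)$ lies in a proper algebraic subset of $\cV_{D_1}(V)$. Choose $h_1$ in the open set and outside this algebraic set. Then $h_t=(1-t)h+th_1$ lies in $Z(V)$ for only finitely many $t\in[0,1]$.

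Let $B_t$ be the body of $h_t$. The simplex $V$ is critical for $B_t$, so $T$ fits $B_t$. Let $t>0$, and let $U\in\Ch(B_t)$ have contact simplex $W$. Suppose $W$ shares no vertex with $V$. Then $s(h-h_t)$ is nonnegative everywhere and positive at all normal directions of $W$, so $U$ fits $B$ strictly. Let $g$ be the dilation with ratio $1+s\varepsilon$ about an interior point of $B_t$. For small $\varepsilon>0$, the simplex $gU\in\Ch(gB_t)$ fits $B$ strictly, and $T$ fits $gB_t$ strictly. This contradicts (C3).

Thus $W$ shares a vertex with $V$, and so $W=V$ unless $h_t\in Z(V)$. Hence $\Ch(B_t)=\{T\}$ for all but finitely many $t$. Since $\omega_V(h_1-h)=0$, \eqref{mvt} gives \eqref{const} for all $D\ge D_1$.

\step{7}{Global optimality}
Keep $B$ and $T$ as in Step 6, and let $U$ be any simplex that fits $B$ strictly. Write $U=gT$, with the vertices ordered so that the linear part of $g$ has determinant $\det g>0$. Choose $B_1$ in Step 6 so close to $T$ that $s(h-h_{gB_1})>0$ on the unit sphere.

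Let $g_t$ be a smooth path of affine bijections from the identity to $g$. Put $\xi_t=\dot g_t\circ g_t^{-1}$ and $p_t=h_{g_tB_1}$. Then $\dot p_t(u)=u\cdot\xi_t(\nabla p_t(u))$. By \eqref{crit} and \eqref{trace},
\[
\omega_W(\dot p_t)=\dv\xi_t\quad\text{for every $W$ critical for $g_tB_1$.}
\]
Let $\Pi_D$ be the projection onto spherical harmonics of degree at most $D$. Then $\Pi_Dp_t\to p_t$ and $\Pi_D\dot p_t\to\dot p_t$ in $C^2$, uniformly in $t$. For large $D$, the curve $\Pi_Dp_t$ lies in $\cH_D$ and starts at $h_1$. By (C2), both integrands in \eqref{mvt} for this curve converge uniformly to $\dv\xi_t$. Therefore
\[
F_D(\Pi_Dp_1)-F_D(h_1)\longrightarrow\int_0^1\dv\xi_t\,dt=\log\det g=\log\frac{\vol U}{\vol T}.
\]
For large $D$ we have $s(h-\Pi_Dp_1)\ge0$. By \eqref{incr} and \eqref{const}, $s$ times the left side is at most $0$. So $s\log(\vol U/\vol T)\le0$. Every fitting simplex is a limit of strictly fitting ones, and hence $T$ is optimal for $B$.

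Now let $C$ be any convex body. Take $B_n\to C$ with $B_n\in\bigcup_D\cH_D$, and $T_n\in\Ch(B_n)$. The $T_n$ are optimal, so a subsequence converges to a simplex $U$ optimal for $C$. Choose $(Q_n,T_n)\in\cR$ with $Q_n$ within $1/n$ of $B_n$. Affine maps that send $T_n$ to $U$ and tend to the identity give pairs $(P_n,U)\in\cR$ with $P_n\to C$. This is the first assertion of the theorem.

\step{8}{All pairs in the inner case}
We use the following observation.
\begin{itemize}
\item[(U)] If exactly one $K$-subset of a compact set $Y$ spans a simplex of largest volume, then that simplex is the unique largest simplex in $\conv(Y)$.
\end{itemize}
To see this, write each vertex of a simplex in $\conv(Y)$ as a convex combination of points of $Y$. Signed volume is affine in each vertex, so it becomes a convex combination of signed volumes of $K$-tuples from $Y$. At a maximum, every tuple with positive weight must be an ordering of the distinguished subset. Two orderings cannot differ in exactly one position, so only one tuple occurs.

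Suppose $(P,T)\in\cR$ and $T$ is not optimal. Choose $w_1,\dots,w_K\in\operatorname{int}P$ spanning a larger simplex, and let $\Sm$ contain their barycentric coordinates with respect to $T$. The volumes spanned by $K$-subsets of $\{t_1,\dots,t_K,w_1,\dots,w_K\}$ are $\vol T$ times the absolute values of the minors of $\Sm$, including the empty minor $1$.

No two of these minors agree identically up to sign on $\one^T\Sm=\one^T$. Indeed, a minor depends on exactly the columns it uses, and two minors with the same columns are distinguished by substituting unit vectors. After a small perturbation of the $w_k$, there is therefore a unique largest simplex $U$ among these subsets. It satisfies $T\ne U\subseteq P$.

Let $Y$ consist of the vertices of $U$ and small closed balls around the other $K$ points. By (U), $U$ is the unique largest simplex in $C=\conv(Y)$. By Step 7 there is $(Q,U)\in\cR$ with $Q$ so close to $C$ that it contains the centres of the balls. It also contains $U$, so $T\subseteq Q$. Now (R2) gives $T=U$, a contradiction. \qed

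\section*{Supplementary B: Proofs of Theorems~\ref{T:max} and~\ref{T:min} and the corollaries}

\paragraph{Proof of Theorem~\ref{T:max}(a).}
Let $\cR$ consist of all pairs $(gP(\M),g\Delta)$, with $\M\in\cC$ and $g$ an affine bijection. Then (R1) holds, and (R3) is completeness.

For (R2), take pairs $(P,T)$ and $(Q,U)$ arising from $(\M,g)$ and $(\M',g')$, and let $\Sm=g^{-1}g'$. The inclusions $U\subseteq P$ and $T\subseteq Q$ mean $\M\Sm\ge0$ and $\M'\Sm^{-1}\ge0$. By monotonicity, both
\[
\M_1=\begin{pmatrix}\M\\ \M'\Sm^{-1}\end{pmatrix}\qquad\text{and}\qquad\M_1\Sm=\begin{pmatrix}\M\Sm\\ \M'\end{pmatrix}
\]
belong to $\cC$. So $\Sm$ is a permutation matrix and $T=U$.

By the inner case of Theorem~\ref{T:geo}, $\Delta$ is a largest simplex in $P(\M)$ for every $\M\in\cC$. Any basis matrix with the same affine hull has the form $\tilde\M=\M\Sm$ with $\conv(\Sm)\subseteq P(\M)$. Hence $|\det\Sm|\le1$, and $\det(\tilde\M^T\tilde\M)=\det(\Sm)^2\det(\M^T\M)$ gives the claim. \qed

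\paragraph{Proof that \eqref{dense} implies completeness.}
It suffices to approximate a polytope $P=\{x\in\R^d\mid1+b_i\cdot x\ge0,\ i=1,\dots,I\}$. As $P$ is bounded, there are $\lambda_i>0$ with $\sum\lambda_i=1$ and $\sum\lambda_ib_i=0$. The affine map $x\mapsto(\lambda_i(1+b_i\cdot x))_i$ is injective, and its values have sum one. Let the columns of $\X$ be the images of the vertices of a simplex in $\operatorname{int}P$. Then $\X$ is positive and column-stochastic, has rank $K$, and $P(\X)$ is an affine image of $P$.

By \eqref{dense}, there are $\X_n\to\X$ and transformation matrices $\Sm_n$ with $\M_n=\X_n\Sm_n\in\cC$. Then $\Sm_nP(\M_n)=P(\X_n)\to P(\X)$, because the inequalities defining $P(\X)$ are strictly feasible and have a bounded solution set. \qed

\paragraph{Proof of Theorem~\ref{T:max}(b).}
A further row only removes competing matrices $\Sm$, so $\cC_{\max}$ is monotone. It is identifying because $|\det\Sm|$ and $|\det\Sm^{-1}|$ cannot both be less than $1$. It remains to show that $P(\X)$ has a unique largest simplex $\conv(\Sm)$ for almost every column-stochastic $\X$, since then $\X\Sm\in\cC_{\max}$. The set of such $\X$ is semialgebraic, so it suffices to prove that it is dense.

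Let $\X$ have rank $K$, and let $\bm r_1,\dots,\bm r_m$ generate the extreme rays of $\{\bm z\mid\X\bm z\ge0\}$. For $\bm\lambda$ near $\one$, put $\bm c=\X^T\bm\lambda$ and
\[
\X_{\bm\lambda}=\diag(\bm\lambda)\X\diag(\bm c)^{-1}.
\]
This matrix is column-stochastic and close to $\X$. The set $P(\X_{\bm\lambda})$ is a linear image of the polytope with vertices $\bm r_i/\bm c^T\bm r_i$. Up to a common factor, the volume spanned by a $K$-subset $A$ of its vertices is
\[
|\det(\bm r_i:i\in A)|\Big/\prod_{i\in A}\bm c^T\bm r_i .
\]
The $\bm r_i$ are pairwise nonproportional, so the nonzero expressions are distinct rational functions of $\bm c$. As $\bm c$ ranges over an open set, they take distinct values for some $\bm\lambda$ arbitrarily near $\one$. Now apply (U). \qed

\paragraph{Proof of Theorem~\ref{T:min}(a).}
Let $\cR$ consist of all pairs $(g\conv(\HH),g\Delta)$ with $\HH\in\cC$. Again (R1) and (R3) hold. For two pairs, with $\Sm=g^{-1}g'$, the hypotheses of (R2) in the outer case read $\Sm^{-1}\HH\ge0$ and $\Sm\HH'\ge0$. Then $\HH_1=(\HH,\Sm\HH')$ and $\Sm^{-1}\HH_1=(\Sm^{-1}\HH,\HH')$ both lie in $\cC$, so $\Sm$ is a permutation matrix.

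Apply Theorem~\ref{T:geo} to $C=\conv(\HH)$, where $\HH$ is stable. It gives a smallest enclosing simplex $U$, members $\HH_n$, and transformation matrices $\Sm_n$ with $\conv(\Sm_n)=U$ and $\conv(\Sm_n\HH_n)\to C$. Stability gives $U=\Delta$. \qed

\paragraph{Proof of Theorem~\ref{T:min}(b).}
The class is identifying and monotone for the same reasons as $\cC_{\max}$. Smallest enclosing simplices of a convergent sequence of convex bodies are bounded, and their limit points are smallest for the limit body. With uniqueness, this gives stability.

For completeness, let $A$ be a full-dimensional polytope and $T$ a smallest simplex containing it. Put $A_\varepsilon=(1-\varepsilon)A+\varepsilon T$ for $0<\varepsilon<1$. Then $A\subseteq A_\varepsilon\subseteq T$, and $A_\varepsilon\to A$ as $\varepsilon\to0$. It suffices to show that $T$ is the unique smallest simplex containing $A_\varepsilon$.

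Let $U\supseteq A_\varepsilon$ have $\vol U\le\vol T$ and barycentric coordinates $\varphi_k$. The least ratio of a positive homothet of $U$ containing a body $Y$ is $\mu(Y)=\sum_kh_Y(-\nabla\varphi_k)$. Hence
\[
1\ge\mu(A_\varepsilon)=(1-\varepsilon)\mu(A)+\varepsilon\mu(T).
\]
Minimality of $T$ gives $\mu(T)\ge\mu(A)\ge1$. So $\mu(T)=1$, and $U$ is a translate of $T$. Since $A\subseteq U$ touches every facet of $T$, we get $U=T$. \qed

\paragraph{Proof of Corollary~\ref{C:rule}.}
The class of recovered matrices is identifying, since $\aff(\M\Sm)=\aff(\M)$. It satisfies \eqref{dense} and is therefore complete. If it contains a basis that does not have maximum volume, then by Theorem~\ref{T:max}(a) it is not monotone. \qed

\paragraph{Proof of Corollary~\ref{C:sep}.}
The verification of (R1) and (R2) did not use completeness. So by \eqref{bound}, all coordinates exceed $-1$ on $P(\M)$ for every member $\M$. Suppose a member $\M$ is not separable. By cone duality there is $\bm y$ with $\M\bm y\ge0$ and some $y_k<0$. After increasing another coordinate, we may assume that $\bm y$ also has a positive entry. Then there is a positive diagonal matrix $\bm\Sigma$ such that $\bm z=\bm\Sigma^{-1}\bm y$ has $z_k=-1$ and $\one^T\bm z=1$. But $\bm z\in P(\M\bm\Sigma)$ and $\M\bm\Sigma$ is a member, a contradiction. \qed

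\end{document}
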